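\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\title{A Quartic Lower Bound for Computing Blackwell Optimal Policies\\ of Deterministic MDPs with the Max-Gain Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Max-Gain rule, also called Dantzig's rule, solves deterministic Markov Decision Problems (DMDPs) in strongly polynomial time. Mukherjee and Kalyanakrishnan showed that it computes Blackwell Optimal (BO) policies when the discount factor is treated as a symbol. Its worst-case number of iterations has remained open. With $n$ states and $k$ actions per state, the best published bounds known to us are $\Omega(n^2)$ and $O(n^4k^2\log^2 n)$.

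In this paper we improve both bounds. For $2\le k\le n$, we construct DMDPs on which the symbolic algorithm takes $\Omega(n^3k)$ iterations, however ties are broken. The instances have $O(nk)$-bit rewards, and are equally hard for the numerical algorithm at all discount factors sufficiently close to $1$. We also prove an upper bound of $O(n^{3.5}\min(k,n)^{0.5}\log^2 n)$ iterations, both for the symbolic algorithm and for every uniform discount factor. Hence, when the number of actions is unrestricted, the worst case on $n$ states is $n^4$ up to a factor of $\log^2 n$.
\end{abstract}

\section{Introduction}

Markov Decision Problems (MDPs) describe an agent that moves between states and collects rewards. In a \emph{deterministic} MDP (DMDP), every action has a single next state. A DMDP is therefore a directed graph with a reward on each edge, and it includes shortest paths and optimal mean cycles as special cases. We consider DMDPs with $n\ge2$ states and at most $k$ actions per state.

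A policy $\pi$ selects one action at each state. Under the \textbf{discounted reward} criterion, the value of a state is $V^\pi_\gamma(s)=\sum_{t\ge0}\gamma^tr_t$, where $r_0,r_1,\dots$ are the rewards obtained by following $\pi$ from $s$, and $\gamma\in[0,1)$ is the same for all actions. A policy is \textbf{Blackwell Optimal} (BO) if it maximises the value of every state for all $\gamma$ sufficiently close to $1$. Every finite MDP has such a policy~\cite{blackwell}.

The Max-Gain Simplex algorithm (MGS) is the form of policy iteration that makes, in each iteration, the one switch for which $Q^\pi(s,a)-V^\pi(s)$ is largest. Post and Ye~\cite{postye} proved that it solves a DMDP in $O(n^5k^2\log^2n)$ iterations for every $\gamma$. Mukherjee and Kalyanakrishnan~\cite{mk} run MGS on rational functions of $\gamma$, ordered by their behaviour just below $1$. Their algorithm returns a BO policy and inherits the same iteration bound. We ask how far this bound can be improved. As a function of $n$ alone, we answer the question up to logarithmic factors.

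\subsection{Contributions}
\begin{itemize}
\item Hansen, Kaplan and Zwick~\cite{hkz} gave shortest path instances on which Dantzig's rule takes $\Omega(n^2)$ iterations. We know of no larger published lower bound for DMDPs.

We prove a lower bound of $\Omega(n^3k)$ for symbolic MGS, for all $2\le k\le n$ (Theorem~\ref{thm:lower}). It is cubic already with two actions per state.

\item The same authors reduced the upper bound of Post and Ye to $O(n^4k^2\log^2n)$.

We reduce it to $O(n^{3.5}\min(k,n)^{0.5}\log^2n)$, for every discount factor and hence for symbolic MGS (Theorem~\ref{thm:upper}). This saves a factor of at least $n^{0.5}k^{1.5}$.

\item For $k=n$, the earlier bounds were $\Omega(n^2)$ and $O(n^6\log^2n)$.

Our bounds for this case are $\Omega(n^4)$ and $O(n^4\log^2n)$, and allowing more actions does not increase the upper bound (Corollary~\ref{cor:tight}).
\end{itemize}

Section~\ref{sec:prelim} describes the algorithm and the idea behind our construction, and Section~\ref{sec:lit} discusses related work. Sections~\ref{sec:lower} and~\ref{sec:upper} prove the lower and upper bounds; they can be read independently. Section~\ref{sec:summary} lists what remains open.

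\section{Max-Gain under Blackwell Optimality}\label{sec:prelim}

\subsection{The Algorithm}
We write $e:s\to s'$ for an action at $s$ with next state $s'$, and $r(e)$ for its reward. The \emph{advantage} of $e$ under $\pi$ is
\[
A^\pi_\gamma(e)=r(e)+\gamma V^\pi_\gamma(s')-V^\pi_\gamma(s).
\]
It is zero for the actions of $\pi$. While some advantage is positive, MGS switches to an action of largest advantage. A \emph{run} is any sequence of policies that can arise in this way from a given initial policy, with ties broken arbitrarily.

Advantages are rational functions of $\gamma$. \emph{Symbolic MGS}~\cite{mk} regards $f$ as larger than $g$ if $f>g$ on some interval $(\gamma_0,1)$. A given DMDP has finitely many policies and actions, so one $\gamma_0$ serves all comparisons. The runs of symbolic MGS are thus exactly the runs of MGS at any $\gamma\in(\gamma_0,1)$.

\subsection{Rates and Scores}
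The trajectory of a state $s$ under $\pi$ ends in a cycle. The \emph{rate} $\rho(s)$ is the mean cost of that cycle, where cost means negated reward. Low rates are therefore good. As $\gamma\to1$, we have $V^\pi_\gamma(s)=-\rho(s)/(1-\gamma)+h(s)+o(1)$, where $h$ is the \emph{bias}~\cite{puterman}. Consequently, for $e:s\to s'$,
\begin{equation}\label{eq:score}
A^\pi_\gamma(e)=\frac{\rho(s)-\rho(s')}{1-\gamma}+\alpha(e)+o(1),\qquad
\alpha(e)=r(e)+\rho(s')+h(s')-h(s).
\end{equation}
We call $\alpha(e)$ the \emph{score} of $e$. The action is \emph{urgent} if $\rho(s')<\rho(s)$, and \emph{level} if $\rho(s')=\rho(s)$. An action that is neither is never chosen. Symbolic MGS prefers every urgent action to every level one. Between actions with the same value of $\rho(s)-\rho(s')$, it prefers the higher score.

Along the actions of $\pi$ we have $h(s)=r(e)+\rho(s)+h(s')$. This gives a simple way to compute scores among states that lead to the same cycle, of rate $\rho$. Give each transition the weight $r(e)+\rho$. The score of an action is then the weight of the route that it offers, minus the weight of the current route, both taken up to a common state. If the action closes a cycle, its score is the weight of that cycle.

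\subsection{Key Idea}
When $\rho>0$, each additional transition of zero reward is worth $\rho$, so MGS is drawn to detours. By~\eqref{eq:score}, however, a lower rate outranks any detour, no matter how small the difference in rates.

We build two \emph{clocks}, whose rates decrease in turn, and place an \emph{amplifier} between them. Each time one clock overtakes the other, the amplifier has to turn towards the new leader. Turning converts all its detours into shortcuts, and MGS spends $\Omega(n^2)$ iterations restoring them. The scores of these iterations are essentially proportional to $\rho$, so the same amplifier can be reused at every scale. It remains to build a clock that improves its rate $\Omega(nk)$ times.

\section{Literature Review}\label{sec:lit}

Hordijk, Dekker and Kallenberg~\cite{hdk} introduced the simplex method over rational functions for MDPs. Mukherjee and Kalyanakrishnan~\cite{mk} applied this ordering to MGS, to the DMDP algorithm of Madani, Thorup and Zwick~\cite{mtz}, and to several other methods. They also gave a lower bound on the discount factor needed for Blackwell optimality. Allamigeon et al.~\cite{aggk} have since sharpened the bounds on that threshold. Those results concern the size of $\gamma$, whereas ours concern the number of iterations.

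Ye~\cite{ye} proved that on any MDP with $m$ state-action pairs, MGS takes
\begin{equation}\label{eq:ye}
O\Big(\frac{nm}{1-\gamma}\log\frac{n}{1-\gamma}\Big)
\end{equation}
iterations. With stochastic transitions and no bound on the horizon, Dantzig's rule can take exponentially many~\cite{fs,dm}. For DMDPs, Post and Ye~\cite{postye} split a run at the iterations that create cycles. They showed that there are $O(mn\log n)$ such iterations, with $O(mn^2\log n)$ others between consecutive ones. Hansen, Kaplan and Zwick~\cite{hkz} saved a factor of $n$ overall, and recent work~\cite{qiao} still lists their bound as the best available.

We use the decomposition of Post and Ye, and their device of measuring progress against the last policy before the next cycle is created. We improve the first of their two counts to $O(n\sqrt m\log n)$, and amortise the second over the whole run. The amortisation uses a variant of a lemma of Goemans, reported by Radzik~\cite{radzik}.

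Howard's policy iteration, which switches all improvable states together, has quadratic lower bounds on DMDPs due to Hansen and Zwick~\cite{hz} and Asadi, Chatterjee and de Raaij~\cite{acr}. Zhong and Ye~\cite{zy} recently proved an exponential one. Our construction shares with~\cite{hz,acr} the plan of leading the algorithm through many cycles and delaying it between them. A single quadratic delay for Dantzig's rule is known from~\cite{hkz}. What is new is that one gadget produces such a delay $\Omega(nk)$ times.

\section{A Lower Bound of $\Omega(n^3k)$}\label{sec:lower}

In this section MGS means symbolic MGS, and $K=256$. A \emph{bonus} is a tiny positive reward, used to order switches that would otherwise tie.

\begin{definition}\label{def:clock}
A \emph{clock with $J$ ticks} is a DMDP with an initial policy and an \emph{output} state, such that every run of MGS begins as follows.
\begin{enumerate}
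\item The rate of the output starts at $1$, and its first $J$ changes each divide it by $K$. The iterations that make these changes are the \emph{ticks}.
\item In every iteration up to and including the $J$-th tick, no action is urgent and the chosen action has score at least $3\rho$. If the iteration is a tick, this score is at most $36\rho$. Here $\rho$ is the rate of the output before the iteration.
\end{enumerate}
\end{definition}

\subsection{The Amplifier}

\begin{lemma}\label{lem:amp}
Suppose there is a clock with $J$ ticks, $n_0$ states and at most $k\ge2$ actions per state. For every positive multiple $d$ of $4$, there is a DMDP with $2n_0+O(d)$ states and at most $k$ actions per state, and an initial policy, from which every run has at least $(J-1)d^2/4$ iterations.
\end{lemma}

\begin{proof}
\emph{Construction.} Take two copies $\mathsf A$ and $\mathsf B$ of the clock, with outputs $o_{\mathsf A}$ and $o_{\mathsf B}$. Divide all rewards of $\mathsf B$ by $16$. Add two \emph{lanes}, each with $d$ cells. Cell $i$ of a lane has states $z_{i,0},\dots,z_{i,600}$ and a \emph{lever} $v_i$. In both lanes, put $v_0=o_{\mathsf A}$ and $v_{d+1}=o_{\mathsf B}$. Each state of a cell has a left action and a right action.
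\begin{itemize}
\item From $z_{i,j}$ they lead to $z_{i,j-1}$ and $z_{i,j+1}$, with reward $0$. The exceptions are two \emph{tolls} of reward $-600$: the left action $z_{i,0}\to v_{i-1}$ and the right action $z_{i,600}\to v_{i+1}$.
\item From $v_i$ they lead to $z_{i,0}$, with reward $0$, and to $z_{i,600}$, with a bonus.
\end{itemize}
The $2d$ bonuses are distinct and sum to less than $K^{-J}$. Listed in decreasing order, they belong to lanes $1,1,2,2,2,2,1,1$, with this block repeated $d/4$ times. Finally add $d$ \emph{observers}. Each has two actions of reward $0$, leading to the levers $v_d$ of the two lanes. No action enters an observer.

The lanes \emph{face} $\mathsf A$ if all states $z_{i,j}$ go left. A lever is then \emph{short} if it goes left, and \emph{long} otherwise. Facing $\mathsf B$ is defined symmetrically. Initially the clocks have their initial policies, the lanes face $\mathsf B$, all levers are short, and the observers are arbitrary.

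No action leaves a clock. The switches made inside a clock therefore form a run of that clock, and Definition~\ref{def:clock} applies to them.

\emph{Rounds.} We show that the run passes through rounds $t=0,\dots,2J-2$. In round $t$, the output of one clock, the \emph{leader}, has rate $\rho=16^{-(t+1)}$, and the other output has rate $16\rho$. The leader is $\mathsf A$ when $t$ is odd. Each round starts with the lanes facing the leader and all levers short. In these rounds both clocks have made fewer than $J$ ticks, and the bonuses sum to less than $\rho$.

While the lanes face the leader, no action is urgent. The unused actions in the lanes are as follows.
\begin{itemize}
\item An action that reverses a step $z_{i,j}\to z_{i,j\pm1}$ has score $2\rho$.
\item An unused toll enters the trailing clock, or closes a cycle with two tolls and has score at most $604\rho-1200<0$. It is not chosen in either case.
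\item The unused action of a short lever has score between $599\rho$ and $601\rho$. That of a long lever has negative score.
\end{itemize}
The trailing clock always offers a score of at least $3\cdot16\rho=48\rho$. So MGS neither reverses a step nor lets the leader tick, which has score at most $36\rho$. A tick of the trailing clock has score at most $36\cdot16\rho=576\rho$, so it waits until all levers are long. Hence MGS makes all levers long, and afterwards the trailing clock ticks. The new rate of its output is $\rho'=\rho/16$.

\emph{Turning.} Suppose that $\mathsf A$ has just ticked. The case of $\mathsf B$ is its mirror image, and the estimates below allow for a bonus on either lever action. All levers now go left. We claim that MGS switches the states of each lane to the left in the order $z_{1,0},\dots,z_{1,600},z_{2,0},\dots,z_{d,600}$.

At first, the only urgent action of a lane is $z_{1,0}\to o_{\mathsf A}$. Suppose that the states up to $z_{i,j}$ have been switched. These states and $v_1,\dots,v_i$ have rate $\rho'$, and the rest of the lane has rate $\rho$. The urgent actions of the lane are $z_{i,j+1}\to z_{i,j}$, if $j<600$, and $z_{i+1,0}\to v_i$, if $i<d$. When both exist, put $X=h(z_{i,0})-h(z_{i+1,0})$. The trajectory from $z_{i,j+1}$ to $z_{i+1,0}$ has at most $601$ transitions and pays a toll. So the first action has score at least $X+600-602\rho>X$. The second has score at most $X-600+3\rho<X$. This proves the claim.

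Until both lanes have turned there is an urgent action, so no lever and no clock state is switched. Observers may be switched, but they affect no other state. At the end the lanes face $\mathsf A$ and all levers are short. The next round begins.

\emph{Counting.} Consider a round led by $\mathsf A$. The score of a short lever is $600\rho$ plus its bonus, so the levers are switched in decreasing order of bonus. Let $D$ be the bias of $v_d$ in lane 1 minus the bias of $v_d$ in lane 2. At the start of the round $D=0$. The trajectory of $v_d$ passes through every lever of its lane. Each lever switch therefore changes $D$ by $600\rho$ plus a bonus, upwards for lane 1 and downwards for lane 2. No other switch changes $D$.

After the second lever of a block, $D>1199\rho$. An observer that points to lane 2 then has a higher score than any lever, so all observers point to lane 1 before the third lever is switched. After the sixth lever, $D<-1199\rho$, so all observers point to lane 2 before the seventh. Each block thus costs at least $d$ iterations, and the round costs at least $d^2/4$. There are $J-1$ rounds led by $\mathsf A$.
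\end{proof}

\subsection{A Clock with Two Actions}
We describe clocks by \emph{nodes} and \emph{links}. A link of length $\ell$ is an action at a node, followed by $\ell-1$ private states that each have one action, of reward $0$. The reward and score of a link are those of its first action. Unspecified rewards are $0$. In a clock with $J$ ticks, every bonus is at most $K^{-J}/1000$.

\begin{lemma}\label{lem:clock2}
For every $J\ge1$ there is a clock with $J$ ticks, $O(J)$ states and at most two actions per state.
\end{lemma}

\begin{proof}
Take nodes $p_j,g_j$ for $0\le j\le J$. There are links of length $1$ from $p_j$ to $g_j$ and, if $j\ge1$, to $p_{j-1}$. There are two links from $g_j$ to $p_j$: a short one of length $1$, and a long one of length $5$. The long link carries a bonus that decreases with $j$. Choose the reward of $p_j\to g_j$ so that the cycle through the long link has rate $K^{-j}$. The output is $p_J$.

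In the $j$-th configuration, $p_i$ goes to $g_i$ and $g_i$ takes its long link for all $i\le j$. For $i>j$, the node $p_i$ goes to $p_{i-1}$ and $g_i$ takes its short link. We start with $j=0$. The output has rate $\rho=K^{-j}$ and no action is urgent. No node with index $i\le j$ can be improved. For $i>j$, the link $p_i\to g_i$ has score below $2\rho$, and the long link of $g_i$ has score $4\rho$ plus its bonus. So $g_{j+1}$ is switched. The link $p_{j+1}\to g_{j+1}$ now has score $6(\rho-\rho/K)>5\rho$, and is chosen. This is a tick, and it leads to the next configuration.
\end{proof}

\subsection{A Clock with Many Actions}
To obtain $\Omega(nk)$ ticks, a constant fraction of the \emph{actions} must each cause a tick. The difficulty is to keep MGS from jumping ahead to one of the cheaper cycles that lie in the future.

\begin{lemma}\label{lem:clockk}
For every odd $w\ge1$ and every $M\ge1$, there is a clock with $J=M(w^2+1)-1$ ticks, $O(Mw)$ states and at most $w+2$ actions per state.
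\end{lemma}

\begin{proof}
\emph{Construction.} The \emph{spine} is a line of $3M+1$ nodes. Consecutive nodes are joined in both directions by links of length $6$. Every third node, starting with the first, is a \emph{hub}; call these $p_0,\dots,p_M$. The output is $p_0$. The pair $\{p_{i-1},p_i\}$ is a \emph{segment}, and its hubs are $18$ transitions apart. Each segment has $w$ nodes called \emph{columns}. A column has a link of length $1$ to each hub of its segment. The links from these columns to $p_i$ carry distinct bonuses.

Let $q_0,\dots,q_{Mw}$ be the walk on the hubs that starts at $p_0$, crosses the first segment $w$ times, then crosses the second segment $w$ times, and so on. For $0\le a<Mw$, \emph{row} $a$ consists of a \emph{gate} $g_a$, a \emph{picker} $u_a$, and the following links.
\begin{itemize}
\item A link $q_a\to g_a$ of length $1$.
\item Two links $g_a\to u_a$: a short one of length $1$, and a long one of length $14$. The long link carries a bonus that decreases with $a$.
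\item A \emph{default} link $u_a\to q_a$ of length $9$.
\item Links of length $1$ from $u_a$ to columns of the segment $\{q_a,q_{a+1}\}$. If $a\ge1$ and $q_{a+1}=q_{a-1}$, the row is \emph{returning}, and has links to all $w$ columns. We order them by decreasing value of the reward of the column's link to $q_{a+1}$ minus that of its link to $q_a$. Any other row has a link to just one column.
\end{itemize}
Each hub has at most $w$ rows, so the bounds on states and actions hold.

List all picker links row by row, with the default link first in each row. There are $Mw+M+M(w-1)w=J+1$ of them; call them $e_0,\dots,e_J$. For $e_j$ in row $a$, let $C_j$ be the cycle that goes from $q_a$ through the long link to $u_a$, takes $e_j$, and returns to $q_a$. If $e_j$ is the default link, $C_j$ has length $24$. Otherwise $C_j$ returns through $q_{a+1}$ and the spine, and has length $35$. Choose the reward of $e_j$ so that $C_j$ has rate $K^{-j}$. Up to two bonuses, the cost of $e_j$ is $24K^{-j}$ or $35K^{-j}$.

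\emph{Settled policies.} Let $e_j$ belong to row $a$. A column is \emph{far} if it points to the hub of its segment that is farther from $q_a$, and \emph{near} otherwise. A policy is \emph{settled at $e_j$} if the following hold.
\begin{itemize}
\item The hub $q_a$ points to $g_a$, and all other spine nodes point along the spine towards $q_a$.
\item The gates of rows $0,\dots,a$ take their long links, and later gates take their short links.
\item Earlier pickers take their last links, $u_a$ takes $e_j$, and later pickers take their default links.
\item If $e_j$ leads to a column, that column is far.
\end{itemize}
The only cycle of such a policy is $C_j$, so every state has rate $\rho=K^{-j}$ and every action is level. A spine node that is $\ell$ transitions from $q_a$ has bias $h(q_a)+\ell\rho$. The table lists the scores of all unused links, in units of $\rho$ and with bonuses ignored. Each score involves fewer than ten bonuses, so the error is less than $\rho/100$.

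\begin{center}
\begin{tabular}{cll}
\toprule
&Unused link&Score$/\rho$\\
\midrule
1&Spine link directed away from $q_a$&$12$\\
2&At a near column; at a far column&$18$; $-18$\\
3&Long link of a later gate; short link of any other gate&$13$; $-13$\\
4&From a hub to a later gate&$\le11$\\
5&From a later picker to a column&$\le11+24/K$\\
6&$e_i$ at $u_a$ with $i>j$, to a near column&$\le17$\\
7&$e_i$ at $u_a$ with $i>j$, to a far column&$35(1-K^{j-i})$\\
8&$e_i$ at $u_a$ with $i<j$&$<0$\\
9&From a hub to the gate of an earlier row with last link $e_i$&$\le35(1-K^{j-i})$\\
10&At an earlier picker&$\le-K^2$\\
\bottomrule
\end{tabular}
\end{center}

Lines 1--3 count transitions. The link in line 4 closes a cycle of length $1+1+9$ and positive cost. In line 5 the route gains at most $2+18-9$ transitions, and saves at most the cost of the default link. The links in lines 6--8 close cycles: of length $17$ for a near column, $35$ for a far column, and $24$ for the default link. In line 9 the route gains at most $17+18$ transitions and pays for $e_i$. In line 10 the route gains at most $25$ transitions, and its cost rises by at least $(24K-35)K\rho$.

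The initial policy is settled at $e_0$, with all columns far. We show that MGS repeats the following three stages. In each, $\rho$ denotes the current rate.

\emph{Stage 1: working through a row.} The policy is settled at the default link of row $a$. The near columns are exactly those of the segment $\{q_{a-1},q_a\}$, and there are none if $a=0$.

If the row is not returning, its one column is far. Line 7 gives the highest score, so MGS takes that link, which is a tick. By line 2 it then switches the near columns one by one.

If the row is returning, all its columns are near. Line 2 gives the highest score, and the bonuses select the first column of the row. Once that column is far, the link to it has score $35(1-1/K)\rho$ by line 7, and is taken. This is a tick, and the policy is settled again. The remaining columns follow in the same way, in the order of the row.

In both cases the stage ends with a policy that is settled at the last link of the row, with all columns far.

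\emph{Stage 2: opening the next row.} Line 3 now gives the highest score, and the bonuses select the long link of $g_{a+1}$. This switch changes only the scores of links at or into $g_{a+1}$. The link $q_{a+1}\to g_{a+1}$ now has score $24(1-1/K)\rho$, and is taken. Since $q_{a+1}$ lay on the old cycle, the new cycle is again the only one. This is a tick.

\emph{Stage 3: reversing the segment.} Write $q=q_{a+1}$ and $q^-=q_a$. Let $y_1,y_2$ be the spine nodes between them, with $y_1$ next to $q$. The current policy $\pi$ contains the route
\[
y_1\to y_2\to q^-\to g_a\to u_a\to\text{(a column)}\to q,
\]
and all columns of the segment $\{q^-,q\}$ point to $q$. Let $\sigma$ be obtained from $\pi$ by switching to $y_1\to q$, $y_2\to y_1$ and $q^-\to y_2$. Then $\sigma$ is settled at the default link of row $a+1$, and is the starting policy of Stage 1 for that row. We show that MGS makes exactly these three switches, in this order.

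The two policies have the same cycle. With $\delta=h^\sigma-h^\pi$, every link $e:s\to s'$ satisfies
\[
\alpha^\pi(e)=\alpha^\sigma(e)+\delta(s)-\delta(s').
\]
Under $\sigma$, the link $q^-\to g_a$ has score $-E$, where $E=18\rho-(17\rho-35K\rho)=(35K+1)\rho$. Say that a node is \emph{behind} if its trajectory visits $q^-$, and \emph{ahead} otherwise. Then $\delta=0$ at the nodes ahead, $\delta(y_1)=E-24\rho$, $\delta(y_2)=E-12\rho$, and $\delta=E$ at all other nodes behind.

All scores under $\sigma$ are below $36\rho$. So a link has score below $60\rho$ under $\pi$ unless it leads from a node behind to a node ahead. No link of a gate or a column does so, and neither does a link from a hub to a later gate. The unused links that can do so are the following.
\begin{itemize}
\item The spine link $y_1\to q$. Its score is $E-24\rho$.
\item Links from later pickers whose hub is $q^-$ to columns of $\{q^-,q\}$. Under $\sigma$, such a link shortens the route by $9+18-2=25$ transitions and saves a cost below $\rho/2$. Its score under $\pi$ is below $E-24.5\rho$.
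\item Links of earlier pickers, and links to the gates of rows before $a$. By lines 9 and 10, their scores under $\pi$ are negative.
\end{itemize}
Hence $y_1\to q$ is chosen, and $y_1$ is now ahead. The same list applies twice more, with its first item replaced by $y_2\to y_1$, of score $E-12\rho$, and then by $q^-\to y_2$, of score $E$. This yields $\sigma$.

Every policy in the three stages has a single cycle, so no action is urgent. Every chosen score exceeds $12\rho$. The ticks create $C_1,\dots,C_J$ in order, and their scores are at most $35\rho$. This verifies Definition~\ref{def:clock}.
\end{proof}

\subsection{Combining the Gadgets}

\begin{theorem}\label{thm:lower}
For all sufficiently large $n$ and all $2\le k\le n$, there is a DMDP with $n$ states, at most $k$ actions per state and integer rewards of $O(nk)$ bits, and an initial policy, from which every run of symbolic MGS has $\Omega(n^3k)$ iterations. The same holds for MGS at every discount factor sufficiently close to $1$.
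\end{theorem}

\begin{proof}
Fix a small constant $c>0$. If $k=2$, use Lemma~\ref{lem:clock2} with $J=\lfloor cn\rfloor$. Otherwise use Lemma~\ref{lem:clockk}, with $w$ the largest odd integer not exceeding $\min(k-2,cn)$ and $M=\lfloor cn/w\rfloor$. In both cases $J=\Theta(nk)$. Apply Lemma~\ref{lem:amp} with $d=4\lfloor cn\rfloor$. If $c$ is small enough, the result has at most $n$ states, and we pad it with isolated self-loops. Every run has at least $(J-1)d^2/4=\Omega(n^3k)$ iterations.

All bonuses can be chosen as integer multiples of $2^{-b}$ for some $b=O(J+\log n)$. Scaling the rewards by a power of $2$ then makes them integers of $O(nk)$ bits. The last claim follows from Section~\ref{sec:prelim}.
\end{proof}

\section{An Upper Bound of $O(n^{3.5}k^{0.5}\log^2n)$}\label{sec:upper}

Among actions with the same endpoints, MGS can only switch to one of largest reward, and these are interchangeable. We keep one of them, together with the actions of the initial policy. The number $m$ of remaining actions satisfies
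\[
n\le m\le n\min(k,n+1).
\]
In particular $m=O(n\sqrt m)$. We aim for a bound of $O(n^3\sqrt m\log^2n)$. If $1-\gamma\ge1/(2n)$, this follows from~\eqref{eq:ye}. We therefore fix $\gamma$ with $1-\gamma<1/(2n)$, so that $\gamma^n\ge1/2$.

\subsection{Errors and Slacks}
Fix a run $\pi_0,\dots,\pi_T$. Iteration $t$ takes $\pi_t$ to $\pi_{t+1}$. Let $V_t$ and $A_t$ be the values and advantages of $\pi_t$, and let $\Delta_t=\max_eA_t(e)$. The iteration is \emph{closing} if its new action lies on a cycle of $\pi_{t+1}$. If it is not closing, every cycle of $\pi_{t+1}$ is a cycle of $\pi_t$.

Suppose that iteration $t$ switches the state $s$. Subtracting the Bellman equations of the two policies gives the following standard fact.

\medskip\noindent
\textbf{Effect of a switch.} The value of $s$ rises by $\Delta_t$ if the iteration is not closing, and by $\Delta_t/(1-\gamma^L)$ if it closes a cycle of length $L$. A state whose trajectory first reaches $s$ after $j$ steps rises by $\gamma^j$ times as much. All other values are unchanged.
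\medskip

Let $V^\star$ be the optimal value function. The \emph{error} $x_t=V^\star-V_t$ is non-negative and non-increasing in $t$. The \emph{slack} of $e:s\to s'$ is $c(e)=V^\star(s)-r(e)-\gamma V^\star(s')\ge0$. For a path or cycle $P$, let $c(P)$ be its total slack. We have
\begin{equation}\label{eq:adv}
A_t(e)=x_t(s)-\gamma x_t(s')-c(e).
\end{equation}
Put $\varepsilon_t=(1-\gamma)\max_sx_t(s)$, which is non-increasing. Then
\begin{equation}\label{eq:eps}
\varepsilon_t\le\Delta_t\ \text{ for all $t$},\qquad \Delta_t\le n\varepsilon_t\ \text{ for closing $t$}.
\end{equation}
For the first inequality, apply~\eqref{eq:adv} to an optimal action at a state of largest error. For the second, note that $\Delta_t/(1-\gamma^L)\le x_t(s)$ and $1-\gamma^L\le n(1-\gamma)$.

\subsection{The Number of Cycles}
We charge a cycle whose slack is spread out to its actions. We charge a cycle whose slack is concentrated to pairs of states on either side of its large slacks.

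\begin{lemma}\label{lem:cycles}
The number $N$ of closing iterations is $O(n\sqrt m\log n)$.
\end{lemma}

\begin{proof}
Consider a closing iteration $t$ that creates the cycle $C$, of length $L$. Write $\Delta=\Delta_t$ and $\ell=\ell_t=1+c(C)/\Delta$. By~\eqref{eq:adv}, the error $x_{t+1}(s)$ is the discounted sum of the slacks along the trajectory of $s$. Since $\gamma^n\ge1/2$, every state $s$ on $C$ satisfies
\begin{equation}\label{eq:oncycle}
\frac{c(C)}{2L}\le(1-\gamma)x_{t+1}(s)\le\frac{2c(C)}L,\qquad
(1-\gamma)\big(x_t(s)-x_{t+1}(s)\big)\ge\frac{\Delta}{2L}.
\end{equation}
If $c(C)=0$, the error of the switched state drops to zero. This happens at most $n$ times, so assume $c(C)>0$. Then~\eqref{eq:oncycle} gives $x_t(s)/x_{t+1}(s)\ge1+1/(4\ell)\ge\exp(1/(5\ell))$.

Fix a state $s$ and a set $I$ of such iterations whose cycles all contain $s$. If the numbers $x_{t+1}(s)$ for $t\in I$ are within a factor $R$ of each other, then multiplying these ratios over all iterations of $I$ but the first gives
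\begin{equation}\label{eq:window}
\sum_{t\in I}\frac1{\ell_t}\le1+5\ln R.
\end{equation}

Let $\beta=8\lceil n/\sqrt m\,\rceil$. An action of $C$ is \emph{heavy} if its slack exceeds $\beta\Delta$. The iteration is \emph{heavy} if heavy actions carry more than half of $c(C)$, and \emph{light} otherwise.

\emph{Light iterations.} Call an action of $C$ \emph{significant} if its slack is at least $c(C)/(4n)$. The other actions carry less than a quarter of $c(C)$. So the number of significant actions is at least $\max\{1,c(C)/(4\beta\Delta)\}\ge\ell/(1+4\beta)$. Charge $1/\ell$ to each of them.

If $e:s\to s'$ is charged, then~\eqref{eq:oncycle} places $(1-\gamma)x_{t+1}(s)$ between $c(e)/(2n)$ and $8nc(e)$. By~\eqref{eq:window}, each action receives $O(\log n)$ in total. There are therefore $O(\beta m\log n)$ light iterations.

\emph{Heavy iterations.} By~\eqref{eq:adv} and~\eqref{eq:eps}, an action $e:s\to s'$ satisfies
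\begin{equation}\label{eq:lip}
x_t(s)-x_t(s')\le c(e)+\Delta\ \text{ always},\qquad
x_t(s)-x_t(s')\ge c(e)-\Delta\ \text{ if $e\in C$}.
\end{equation}
Let $s_0,\dots,s_{L-1}$ be the states of $C$ in order, with indices taken modulo $L$. Let $b_i\Delta$ be the slack of the action of $C$ at $s_i$. Summing the second inequality over $C$ gives $\ell-1=\sum_ib_i\le L$.

Call position $i$ \emph{steep} if there is an integer $H$ with
\[
\beta/8\le H\le L/8\qquad\text{and}\qquad b_i+\dots+b_{i+H-1}\ge8H.
\]
We claim that at least $\ell/64$ positions are steep. The argument is a discrete form of the rising sun lemma.

Each position $j$ with a heavy action releases $\lfloor b_j/8\rfloor\ge b_j/16$ tokens. One at a time, each token moves backwards from its origin and occupies the first free position, possibly the origin itself. The number of tokens is at most $L/8$, and at least $(\ell-1)/32\ge\ell/64$. Take an occupied position $i$, and let $i+H_0$ be the first free position after it. Then $H_0\le L/8$, and all tokens in positions $i,\dots,i+H_0-1$ originated in that range. So $b_i+\dots+b_{i+H_0-1}$ is at least $8H_0$, and also exceeds $\beta$. Hence $i$ is steep with $H=\max(H_0,\beta/8)$, which proves the claim.

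For states $s,s'$ and $\theta>0$, define
\[
f_{s,s'}(\theta)=\min_P\big(|P|+c(P)/\theta\big),
\]
where $P$ ranges over paths from $s$ to $s'$ and $|P|$ is the number of actions of $P$. This function is non-increasing in $\theta$, and does not depend on $t$. For each steep position $i$, fix a suitable $H$ and the power of two $p$ with $2H\le p<4H$. Let $H\le j<2H$. The two inequalities in~\eqref{eq:lip} give
\[
f_{s_i,s_{i+j}}(\Delta)\ge\frac{x_t(s_i)-x_t(s_{i+j})}{\Delta}\ge8H-j>p.
\]
The path along $C$ has slack at most $n\Delta$, so $f_{s_i,s_{i+j}}(n\Delta)\le j+1\le p$.

Charge $1/(\ell p)$ to each of the $H$ triples $(s_i,s_{i+j},p)$. A steep position pays at least $1/(4\ell)$, so the iteration pays at least $1/256$. It charges no triple twice.

If two iterations with advantages $\Delta$ and $\Delta'$ charge the triple $(s,s',p)$, then $f_{s,s'}(n\Delta')\le p<f_{s,s'}(\Delta)$, and so $\Delta<n\Delta'$. In a heavy iteration, \eqref{eq:eps} and~\eqref{eq:oncycle} place $(1-\gamma)x_{t+1}(s)$ between $\Delta/(2n)$ and $\Delta$. So~\eqref{eq:window} applies with $R=2n^2$, and the triple receives $O(\log n)/p$ in total. Summing over pairs of states and powers of two $p\ge\beta/4$, there are $O(n^2\log n/\beta)$ heavy iterations.

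By the choice of $\beta$, both counts are $O(n\sqrt m\log n)$.
\end{proof}

\subsection{The Iterations between Cycles}
Closing a cycle can enlarge advantages by a factor of order $1/(1-\gamma)$. The next lemma shows that this effect is short-lived, because MGS then behaves almost like Dijkstra's algorithm.

\begin{lemma}\label{lem:wave}
If iteration $t$ is closing, there is a $\tau$ with $t<\tau\le t+n$ such that $\Delta_\tau\le2n\Delta_t$ and no iteration strictly between $t$ and $\tau$ is closing.
\end{lemma}

\begin{proof}
Write $\Delta=\Delta_t$. At a later time, let $y(s)$ be the current value of $s$ minus $V_t(s)$, and call $s$ \emph{lifted} if $y(s)>0$. The current advantage of $e:s\to s'$ is
\begin{equation}\label{eq:lift}
A_t(e)+\gamma y(s')-y(s)\le\Delta+y(s')-y(s).
\end{equation}
Let $q\ge0$ be maximal such that each of the iterations $t+1,\dots,t+q$ switches an unlifted state to an action whose next state is lifted. Then $q\le n-1$. Put $\tau=t+q+1$.

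After iteration $t$, the lifted states are those that lead to the new cycle. By induction, trajectories of lifted states remain among lifted states up to time $\tau$. So iterations $t+1,\dots,t+q$ are not closing, and do not change the values of states that are already lifted.

For $0\le i\le q$, let $B_i$ be the set of states lifted by iteration $t+i$, and let $\kappa_i$ be the rise of the switched state. For $i\ge1$ we have $\kappa_i=\Delta_{t+i}$. Since $(1-\gamma)\kappa_i\le\varepsilon_t\le\Delta$,
\[
\kappa_i-n\Delta\le\gamma^n\kappa_i\le y(s)\le\kappa_i\qquad\text{for }s\in B_i.
\]
Moreover $\kappa_{i+1}\le\kappa_i+\Delta$. If the action chosen in iteration $t+i+1$ leads into $B_i$, this follows from~\eqref{eq:lift}. Otherwise that action had the same advantage one iteration earlier, so $\kappa_{i+1}\le\kappa_i$.

If $\tau=T$, there is nothing to prove. Otherwise let $e:s\to s'$ be the action chosen in iteration $\tau$. If $s'$ is unlifted, its advantage is at most $\Delta$. If $s'$ is lifted, then so is $s$, by the choice of $q$. Say $s\in B_i$ and $s'\in B_j$. If $j\ge i$, then~\eqref{eq:lift} bounds the advantage by $\Delta+\kappa_j-\kappa_i+n\Delta\le2n\Delta$. If $j<i$, the advantage was at most $\kappa_i$ just before iteration $t+i$, and has since fallen by $y(s)\ge\kappa_i-n\Delta$. It is now at most $n\Delta$.
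\end{proof}

The following variant of Goemans' lemma~\cite{radzik} says that small integer combinations of a few numbers occupy few scales.

\begin{lemma}\label{lem:scales}
Given $p\le n^{O(1)}$ real numbers, let $\Lambda$ be the set of their integer combinations with coefficients in $[-2,2]$. The positive elements of $\Lambda$ can be covered by $O(p)$ intervals of the form $(\xi/n,\xi]$.
\end{lemma}

\begin{proof}
Repeatedly take the largest uncovered positive element. This gives $\xi_1,\dots,\xi_q$ with $\xi_{j+1}\le\xi_j/n$. The $n^q$ sums $\sum_ja_j\xi_j$ with $a_j\in\{0,\dots,n-1\}$ are distinct. Each is an integer combination of the $p$ numbers with coefficients in $[-2nq,2nq]$. Hence $n^q\le(5nq)^p$, which gives $q=O(p)$.
\end{proof}

\begin{lemma}\label{lem:total}
The length of the run is $T=O\big(n^2(m+N)\log n\big)$.
\end{lemma}

\begin{proof}
Let $t_1<\dots<t_N$ be the closing iterations, and put $t_0=-1$ and $t_{N+1}=T$. \emph{Epoch} $i$ consists of the iterations strictly between $t_i$ and $t_{i+1}$. Put $\eta_0=\infty$, and $\eta_i=\varepsilon_{t_i}$ for $i\ge1$. This sequence is non-increasing and ends with $0$.

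Fix an epoch $i$. Let $\sigma=\pi_{t_{i+1}}$ be its final policy, and let $x^\sigma$ be the error of $\sigma$. For $t_i<t\le t_{i+1}$, put $d_t=x_t-x^\sigma\ge0$ and $G_t=\max_sd_t(s)$. Then $G_t$ is non-increasing.

\emph{Phases.} Every cycle of $\sigma$ is a cycle of $\pi_t$, so $d_t$ vanishes on it. An action $e:s\to s'$ of $\sigma$ has $d_t(s)-\gamma d_t(s')=A_t(e)\le\Delta_t$. Following $\sigma$ to a cycle gives $G_t\le n\Delta_t$. For an iteration $t$ of the epoch we also have $\Delta_t\le G_t$, since the switched state rises by $\Delta_t$.

\emph{Phase} $(i,j)$ consists of the iterations of epoch $i$ with $2^{j-1}<G_t\le2^j$. At its start, $\sum_sd_t(s)\le n2^j$. Each of its iterations reduces this sum by at least $\Delta_t>2^{j-1}/n$. So a phase has at most $2n^2$ iterations. We call the phase \emph{interior} if
\[
2n^2\eta_{i+1}\le2^{j-1}\qquad\text{and}\qquad2^j\le\eta_i.
\]

\emph{Phases that are not interior.} Set aside the first $n$ iterations of each epoch. By Lemma~\ref{lem:wave} and~\eqref{eq:eps}, the remaining iterations have $G_t\le2n^3\eta_i$. Also, the advantage of any action under $\sigma$ exceeds its advantage under $\pi_t$ by at most $G_t$. Hence $\eta_{i+1}\le\Delta_{t_{i+1}}\le\Delta_t+G_t\le2G_t$. It follows that the remaining iterations of an epoch meet only $O(\log n)$ phases that are not interior.

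\emph{Interior phases.} Since the $\eta_i$ are non-increasing, each $j$ is interior for at most one epoch. We count the values of $j$ that occur.

At most $n+N$ cycles appear in the run. For each such cycle $C$, fix a state $z_C$ on it. The error of $z_C$ is the same number $\xi_C$ under every policy that contains $C$. Define $\Lambda$ as in Lemma~\ref{lem:scales} from the numbers $c(e)$ and $\xi_C$. There are $O(m+N)$ of these, which is polynomial in $n$ by Lemma~\ref{lem:cycles}.

Let $t$ lie in an interior phase of epoch $i$, and write $\eta=\eta_{i+1}$. From a state $s$, follow $\sigma$ until it first reaches some $z_C$. Let $U(s)$ be the slack of this path plus $\xi_C$. By~\eqref{eq:adv} and the bound $0\le(1-\gamma)x^\sigma\le\eta$, both $x^\sigma(s)$ and $\gamma x^\sigma(s)$ lie in $[U(s)-n\eta,\,U(s)]$.

Now follow $\pi_t$ from a state with $d_t(s)=G_t$ until it first reaches some $z_C$. This expresses $G_t$ as a discounted sum of at most $n$ terms. The terms are
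\[
d_t(s)-\gamma d_t(s')=c(e)+\gamma x^\sigma(s')-x^\sigma(s)
\]
for the actions $e:s\to s'$ on the way, and finally $d_t(z_C)=\xi_C-x^\sigma(z_C)$. Each term is at most $G_t$, and one of them is at least $G_t/n$. Each lies within $n\eta\le G_t/(2n)$ of an element of $\Lambda$, namely $c(e)+U(s')-U(s)$ or $\xi_C-U(z_C)$. So $\Lambda$ meets the interval $[G_t/(2n),\,2G_t]$. By Lemma~\ref{lem:scales}, only $O((m+N)\log n)$ values of $j$ are possible.

In total there are $N$ closing iterations, at most $n(N+1)$ iterations set aside, and $O((m+N)\log n)$ phases of at most $2n^2$ iterations each.
\end{proof}

\subsection{Combining the Bounds}

\begin{theorem}\label{thm:upper}
On a DMDP with $n$ states and at most $k$ actions per state, every run of MGS has $O(n^{3.5}\min(k,n)^{0.5}\log^2n)$ iterations. This holds for every discount factor $\gamma\in[0,1)$, with a constant independent of $\gamma$, and for symbolic MGS.
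\end{theorem}

\begin{proof}
For $1-\gamma\ge1/(2n)$ we use~\eqref{eq:ye}. Otherwise Lemmas~\ref{lem:cycles} and~\ref{lem:total} give $T=O(n^3\sqrt m\log^2n)$, and $m\le n\min(k,n+1)$. A symbolic run is a run at some $\gamma<1$.
\end{proof}

Taking $k=n$ in Theorem~\ref{thm:lower} now gives the following.

\begin{corollary}\label{cor:tight}
Over all DMDPs with $n$ states and any number of actions, and all initial policies, the largest number of iterations of symbolic MGS is $\Omega(n^4)$ and $O(n^4\log^2n)$. The same bounds hold for MGS when the worst case is also taken over the discount factor.
\end{corollary}

\section{Summary and Discussion}\label{sec:summary}

We have determined the worst-case number of Max-Gain iterations on $n$-state DMDPs up to a factor of $\log^2n$. The iteration bound behind the Blackwell algorithm of~\cite{mk} can be lowered from $O(n^5k^2\log^2n)$ to $O(n^{3.5}k^{0.5}\log^2n)$. For $k\le n$, no analysis and no tie-breaking rule can lower it below order $n^3k$. The lower bound uses only the first two terms of~\eqref{eq:score}. It therefore also applies to the average-reward rule that compares those two terms lexicographically.

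Our bounds do not match when $k$ is much smaller than $n$. Apart from logarithms, they differ by a factor of $\sqrt{n/k}$, so for two actions the exponent lies between $3$ and $3.5$. Lemma~\ref{lem:total} shows where the gap comes from. A bound of $O(m\,\mathrm{polylog}\,n)$ on the number of closing iterations would make Theorem~\ref{thm:lower} tight up to logarithms for every $k\le n$. We do not know whether such a bound holds.

Two other questions remain. Our hard instances have rewards of $O(nk)$ bits, and we have not determined the worst case for small rewards. Our upper bound assumes a single discount factor, and we have not extended it to discounts that depend on the action.

\end{document}
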